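\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\va}{\bs a}\newcommand{\vv}{\bs v}\newcommand{\vw}{\bs w}
\newcommand{\vx}{\bs x}\newcommand{\vy}{\bs y}\newcommand{\vz}{\bs z}
\newcommand{\mA}{\bs A}\newcommand{\mB}{\bs B}\newcommand{\mE}{\bs E}
\newcommand{\mF}{\bs F}\newcommand{\mG}{\bs G}\newcommand{\mH}{\bs H}
\newcommand{\mI}{\mathbf I}\newcommand{\mJ}{\bs J}\newcommand{\mM}{\bs M}
\newcommand{\mP}{\bs P}\newcommand{\mQ}{\bs Q}\newcommand{\mR}{\bs R}
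\newcommand{\mU}{\bs U}\newcommand{\mV}{\bs V}\newcommand{\mY}{\bs Y}
\newcommand{\calX}{\mathcal X}\newcommand{\calY}{\mathcal Y}\newcommand{\calZ}{\mathcal Z}
\newcommand{\calG}{\mathcal G}\newcommand{\calH}{\mathcal H}\newcommand{\calQ}{\mathcal Q}
\newcommand{\setX}{\mathbb X}\newcommand{\T}{\mathscr T}
\allowdisplaybreaks

\title{\LARGE \bf Sharp Steady-state and Tracking Errors\\ of Adaptive Tensor Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Tensor-on-Matrix (ToM) regression predicts a stream of matrices by running stochastic gradient descent (SGD) on a sliding window. Qin and Chen found the leading terms of its steady-state and tracking errors for bounded inputs and small step sizes. With $d_3$ inputs and window length $d_4$, their normalized step size is at most $1/(2d_4d_3^2)$, and their remainders depend on the dimensions. In this paper, we determine both errors for sub-Gaussian inputs and every window length, for step sizes up to order $1/d_3$, and up to constant order when the window is long. The errors are given by an explicit deterministic system. For inputs with independent entries, its relative accuracy is $O(\sqrt{d_3}/n)$ with a dimension-free constant, where $n$ is the effective memory of the algorithm. Short windows admit closed forms, and for a fixed window and large $d_3$ the stability threshold is $2d_4/d_3$. In fixed dimensions, the remainder $O(\mu^{3/2})$ in the step size $\mu$ improves to the optimal $O(\mu^2)$. We further show that projecting the SGD iterate recovers a sparse plus low-rank tensor at a rate given by its degrees of freedom, without norm constraints, without a logarithm of the signal-to-noise ratio, and even from windows of length one.
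\end{abstract}

\section{Introduction}

Ionospheric maps, traffic grids and imaging sequences are observed one matrix at a time, and their dependence on external covariates drifts. Qin and Chen~\cite{qin} model such data by Tensor-on-Matrix (ToM) regression. A tensor of size $d_1\times d_2\times d_3$ maps $d_3$ inputs to a matrix response, and it is updated by stochastic gradient descent (SGD) on the last $d_4$ samples. Each sample is used $d_4$ times, so the iterate is correlated with the data on which it is updated.

This correlation is the main obstacle to an error analysis. For $d_4=1$ it is absent, and the exact theory of the least mean squares (LMS) filter applies~\cite{feuer,sayed}. Data-reusing filters have been evaluated by energy conservation together with simplifying independence assumptions~\cite{shin}. Averaging and perturbation methods~\cite{guo,aguech} treat dependent data rigorously, and the latter also give higher-order terms, but they expand in the step size with the dimension held fixed. For ToM regression, averaging yields the steady-state error $\mu d_1d_2d_3\sigma_e^2/2+O(\mu^{3/2})$ and a similar tracking formula~\cite[Theorems~1 and~2]{qin}, where $\mu$ is the step size and $\sigma_e^2$ the noise variance.

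A second line of work describes sample reuse in high dimensions through Volterra equations~\cite{paquette} and dynamical mean-field theory~\cite{mignacco,celentano,fan,nishiyama}. The persistent SGD of~\cite{mignacco}, analyzed there by methods of statistical physics, is close in spirit to a sliding window. These works concern a fixed training set, and the rigorous mean-field limits in~\cite{celentano,fan,nishiyama} hold over bounded time horizons. They do not give the stationary error on an infinite stream with a moving target.

The guarantees available for ToM regression therefore cover only very small steps. With input variance $\sigma_a^2$, the conditions of~\cite{qin} force $\mu\sigma_a^2\le1/(2d_4d_3^2)$, whereas LMS is commonly run with $\mu\sigma_a^2$ of order $1/d_3$. They also exclude Gaussian inputs. This leaves the following problem.
\begin{mdframed}[linewidth=0.3pt]
\centering {\bf Question}: What are the errors of sliding-window SGD when the step size is of practical order and the dimensions are large?
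\end{mdframed}

We answer it by keeping the feedback of each sample on its own residual, which averaging discards. Our contributions are the following.
\begin{itemize}
\item \emph{Steady-state analysis.} We give a formula for the limiting error that is accurate uniformly in the dimensions and the window length (Theorem~\ref{thm:steady}). For a fixed window, the admissible range of step sizes is asymptotically sharp (Proposition~\ref{prop:unstable}).
\item \emph{Tracking analysis.} We do the same for every second-order stationary regression tensor (Theorem~\ref{thm:track}). For autoregressive drift, the relative error is small at every drift rate.
\item \emph{Structured recovery from the stream.} A projection of the iterate replaces $d_1d_2d_3$ by the complexity of the sparse plus low-rank model (Theorem~\ref{thm:struct}). This dispenses with the window-length condition, the norm constraints and the extra logarithm in~\cite[Theorem~6]{qin}.
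\end{itemize}
The proofs use the leave-one-out method of random matrix theory~\cite{bai}, and our equations have the response and correlation form familiar from mean-field theory. The additional work lies in controlling both the algorithm and these equations over an infinite horizon, with constants independent of $d_3$ and $d_4$.

{\bf Notation}: Tensors are calligraphic, and matrices and vectors are bold. The Frobenius norm, the spectral norm and the largest absolute entry are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_{\max}$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, the all-ones matrix is $\mJ$, and $D=d_1d_2d_3$. Positive constants $C,c$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the parameters $K,\eta,\tau$ introduced below, unless stated otherwise.

\section{Adaptive Tensor-on-Matrix Regression with Large Step Sizes}

At time $i$ we observe $\va_i\in\R^{d_3}$ and
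\[
\mY_i=\calX_i^\star\times_3^1\va_i+\mE_i\in\R^{d_1\times d_2},\qquad \calX\times_3^1\va=\sum_k\va(k)\,\calX(:,:,k).
\]
Put $\mA_i=[\va_i\ \cdots\ \va_{i-d_4+1}]$, and let $\calY_i$ stack the corresponding responses. From a deterministic $\calX_0$, the algorithm of~\cite{qin} takes gradient steps on $\frac1{2d_4}\|\calX\times_3^1\mA_i-\calY_i\|_F^2$. With $\circ$ denoting the outer product, it reads
\begin{equation}\label{sgd}
\calX_{i+1}=\calX_i-\frac{\mu}{d_4}\sum_{j=i-d_4+1}^{i}(\calX_i\times_3^1\va_j-\mY_j)\circ\va_j .
\end{equation}
We make four assumptions.
\begin{enumerate}
\item[(i)] \emph{Inputs.} The $\va_i$ are i.i.d.\ and centered, with covariance $\sigma_a^2\mI$.
\item[(ii)] \emph{Noise.} All entries of the $\mE_i$ are i.i.d.\ and centered, have variance $\sigma_e^2$, and are independent of the inputs.
\item[(iii)] \emph{Regression tensor.} The $\calX_i^\star$ are square integrable, and $\E\|\calX_i^\star-\calZ_i\|_F^2\to0$ for a square-integrable process $\{\calZ_i\}_{i\in\mathbb Z}$ such that $\E\ip{\calZ_i}{\calZ_j}$ depends only on $i-j$. The two processes are jointly independent of the inputs and the noise.
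\item[(iv)] \emph{Sub-Gaussian inputs.} There are $K\ge1$ and $b_a\ge d_3\sigma_a^2$ with $\|\va_i/\sigma_a\|_{\psi_2}\le K$ and $\Prob(\|\va_i\|_2>\sqrt{b_a}+K\sigma_at)\le2e^{-t^2}$ for $t\ge0$.
\end{enumerate}
Let $\kappa$ be the smallest number $\kappa\ge1$ such that $\Var(\va_i^\top\mM\va_i)\le\kappa\sigma_a^4\|\mM\|_F^2$ for all $\mM$. The Cauchy--Schwarz inequality gives $\kappa\le Cd_3$. Inputs with independent sub-Gaussian entries, such as Gaussian or $\pm\sigma_a$ entries, satisfy (iv) with $b_a=d_3\sigma_a^2$~\cite[Theorem~3.1.1]{vershynin}, and then $K$ and $\kappa$ do not depend on $d_3$. The assumption $\|\va_i\|_2^2\le b_a$ of~\cite{qin} implies (iv) with $K$ of order $\sqrt{b_a}/\sigma_a$.

We write
\[
\nu=\mu\sigma_a^2,\qquad h=\frac{\nu}{d_4},\qquad n=d_4+\frac1\nu,\qquad \varepsilon=\frac{\sqrt{\kappa d_3}}{n},
\]
and call $n$ the effective memory. Fix any $\eta\in(0,1)$ and $\tau\ge1$. For a sufficiently small $c_0>0$, which depends only on $K,\eta,\tau$, we require
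\begin{equation}\label{step}
\mu b_a\le(2-\eta)d_4,\qquad \max\{\nu,\varepsilon\}\le c_0,\qquad\text{and}\qquad \big(\nu d_3\le\tau\ \text{ or }\ d_3\le c_0d_4\big).
\end{equation}
For independent entries and large $d_3$, this allows every $d_4$ and every $\nu\le\min\{(2-\eta)d_4,\tau\}/d_3$. If $d_4\ge d_3/c_0$, it allows every $\nu\le c_0$.

\paragraph{The Deterministic System}
Set $g_0=0$ and $g_1=f_0=1$, and define for $t\ge1$
\begin{equation}\label{fg}
f_t=-hd_3\sum_{l=1}^tg_lf_{t-l},\qquad g_{t+1}=g_t-h\sum_{l=0}^{\min\{t,d_4-1\}}(d_4-l)f_lg_{t-l}.
\end{equation}
Both sequences vanish at negative indices. Here $g$ describes the response of the iterate to a perturbation, and $f$ describes the reduction of a residual while its sample stays in the window. Index $d_4\times d_4$ matrices by $0,\dots,d_4-1$, and let $\mF(l,l')=f_{l-l'}$ and $\gamma(k)=\sum_tg_tg_{t+k}$. For symmetric $\mB$, define
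\begin{equation}\label{T}
(\T\mB)(k,k')=h^2d_3\sum_{l,l'}(\mF\mB\mF^\top)(l,l')\,\gamma(k-k'-l+l'),\qquad \Psi(\mB)=\sum_{i\ge1}(\T^i\mB)(0,0).
\end{equation}
These objects depend only on $\nu,d_3,d_4$. The proofs show that all series converge under our assumptions.

\subsection{Steady-state Performance}

We begin with a constant regression tensor. Let
\[
\alpha=1-\Big(1-\frac{\nu d_3}{d_4}\Big)^{d_4},\qquad \rho_{d_4}=\frac1{d_4^2}\sum_{l,l'=0}^{d_4-1}(1-\nu)^{|l-l'|}.
\]

\begin{theorem}[Steady-state error]\label{thm:steady}
Assume (i), (ii), (iv) and \eqref{step}, and let $\calX_i^\star=\calX^\star$. Then the limit below exists, and
\begin{equation}\label{steady}
\lim_{i\to\infty}\E\|\calX_i-\calX^\star\|_F^2=\frac{d_1d_2\sigma_e^2}{\sigma_a^2}\,\Psi(\mJ)\,\big(1+O(\varepsilon)\big),\qquad \Psi(\mJ)\asymp\frac{d_3}{n}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $\nu d_4\le c_0$, then $\Psi(\mJ)=\frac{\alpha}{2-\alpha}\big(1+O(\nu d_4)\big)$;
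\item[(b)] for every $d_4$, $\Psi(\mJ)=\frac{\nu d_3\rho_{d_4}}{2-\nu}\big(1+O(d_3/n)\big)$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. In fixed dimensions, Theorem~\ref{thm:steady} gives $\mu D\sigma_e^2/2+O(\mu^2)$, which improves the remainder of~\cite[Theorem~1]{qin} under weaker assumptions. For independent entries, $\varepsilon\le C\min\{\sqrt\nu,d_3^{-1/2},d_4^{-1/2}\}$, so \eqref{steady} is asymptotically exact as soon as any one of $1/\nu$, $d_3$ and $d_4$ grows.

The expression in (b) is the error of the averaged recursion computed in~\cite{qin}. Averaging is thus valid whenever $n\gg d_3$. Part (a) shows how it fails otherwise. For $\nu d_3=1$ and large $d_3$, the small-step formula predicts $\Psi(\mJ)=1/2$ for every fixed window. The true values tend to $1$ for $d_4=1$, to $3/5$ for $d_4=2$, and to $\tanh(1/2)$ for $1\ll d_4\ll d_3$.

The order $\varepsilon$ cannot be improved in general. Let $d_4=1$ and $d_3\ge2$, and let $\va_i/\sigma_a$ be a uniform sign vector multiplied by $0$ or $\sqrt2$ with equal probability, so that $\kappa\asymp d_3$. The one-step second-moment recursion gives the exact error $\mu D\sigma_e^2/(2-2\nu d_3)$, which has a nonzero $\mu^2$ term. Since $\Psi(\mJ)=\nu d_3/(2-\nu-\nu d_3)$, the relative gap in \eqref{steady} is of order $\nu d_3\asymp\varepsilon$. The constant $2$ in \eqref{step} is also optimal.

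\begin{proposition}\label{prop:unstable}
Assume (i) and (ii), with Gaussian inputs and $\calX_i^\star=\calX^\star$. Fix $d_4$ and $\vartheta>2$, and let $\nu=\vartheta d_4/d_3$. For all sufficiently large $d_3$, there is an initialization for which $\sup_i\E\|\calX_i-\calX^\star\|_F^2=\infty$.
\end{proposition}

This is proved in Appendix~\ref{app:unstable}. For a fixed window, the stability threshold is therefore $\nu\sim2d_4/d_3$, and it increases with the window length.

\subsection{Tracking Ability}

For a moving target, the algorithm behaves on average like a linear filter. Define
\[
\Phi_l=f_0+\dots+f_l,\qquad p_k=h\sum_{l=0}^{d_4-1}\Phi_lg_{k-l},\qquad \bar\calZ_i=\sum_{k\ge1}p_k\calZ_{i-k},
\]
and
\[
\mB_Z(l,l')=\E\ip{\bar\calZ_l-\calZ_0}{\bar\calZ_{l'}-\calZ_0},\qquad \omega^2=\max_{0\le k\le n}\E\|\calZ_k-\calZ_0\|_F^2 .
\]
The main example of (iii) is the model of~\cite{qin},
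\begin{equation}\label{ar}
\calX_i^\star=(1-\lambda)\calX_{i-1}^\star+\lambda\calQ_i,\qquad 0<\lambda<1,
\end{equation}
where the entries of the $\calQ_i$ are i.i.d.\ and centered with variance $\sigma_q^2$. In this case $\calZ_i$ is the stationary solution of \eqref{ar}.

\begin{theorem}[Tracking error]\label{thm:track}
Assume (i)--(iv) and \eqref{step}. Then the limit below exists, and
\begin{equation}\label{track}
\lim_{i\to\infty}\E\|\calX_i-\calX_i^\star\|_F^2=\frac{d_1d_2\sigma_e^2}{\sigma_a^2}\Psi(\mJ)+\mB_Z(0,0)+\Psi(\mB_Z)+O\Big(\varepsilon\Big(\frac{D\sigma_e^2}{n\sigma_a^2}+\omega^2\Big)\Big).
\end{equation}
Under \eqref{ar}, the remainder is at most $C\varepsilon$ times the sum of the other terms, uniformly in $\lambda$ and $\sigma_q$. If in addition $\nu d_4\le c_0$, the limit equals
\begin{equation}\label{closed}
\bigg[\frac{\alpha}{2-\alpha}\,\frac{d_1d_2\sigma_e^2}{\sigma_a^2}+\frac{2D\lambda^2\sigma_q^2}{(2-\alpha)(2-\lambda)(\lambda+\alpha/d_3)}\bigg]\big(1+O(\varepsilon+\nu d_4)\big).
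\end{equation}
\end{theorem}

The proof is also in Appendix~\ref{app:main}. The first two terms of \eqref{track} account for the noise and the lag. The third arises because the lag enlarges the residuals and hence the gradient noise. It has no counterpart in~\cite[Theorem~2]{qin}, and it produces the factor $2/(2-\alpha)$ in \eqref{closed}. In fixed dimensions, \eqref{closed} gives the leading terms of that theorem with remainder $O(\mu^2+\lambda^2\sigma_q^2)$, which is smaller by a factor $\sqrt\mu$.

Formula \eqref{closed} says that a short window acts like a normalized LMS filter with step size $\alpha$. The same effective step size is known for repeated updates on a single sample~\cite{roy}. Here the updates on different samples are interleaved.

\section{Statistical Guarantees for Sparse plus Low-rank Tensors}\label{sec:struct}

Let $\setX$ be the closure of the set of sums $\mathcal S+\mathcal L$, where $\mathcal S$ has at most $s\in\{1,\dots,D\}$ nonzero entries and $\mathcal L$ has rank at most $\bs r$ in one of the formats below. We take the closure because such sets of sums need not be closed~\cite{ttv}. Put
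\[
\Lambda=s\log\frac{eD}{s}+N,\qquad N=\begin{cases}r_1r_2r_3+d_1r_1+d_2r_2+d_3r_3,&\text{Tucker},\\ d_1r_1+d_2r_1r_2+d_3r_2,&\text{tensor train},\\ (d_1+d_2)d_3r,&\text{tubal},\\ (d_1+d_2+d_3)r,&\text{CP}.\end{cases}
\]
For attainable ranks, the first three counts agree with those of~\cite{qin} up to a factor $4$.

The guarantee of~\cite[Theorem~6]{qin} uses a single window with $d_4\gtrsim d_3$ and assumes $\|\mathcal S\|_F\le S$ and $\|\mathcal L\|_F\le L$. Its complexity term is of order $\Lambda+(s+N)\log(1+(S+L)\sigma_ad_4\sqrt D/\sigma_e)$. We instead run \eqref{sgd} and report a nearest point $\widehat\calX_i\in\setX$ to $\calX_i$, chosen measurably.

\begin{theorem}[Structured tracking error]\label{thm:struct}
Assume (i)--(iv) and \eqref{step}. Let the noise be Gaussian, and let $\calX_i^\star\in\setX$ for all $i$. Then
\[
\limsup_{i\to\infty}\E\|\widehat\calX_i-\calX_i^\star\|_F^2\le C\Big(\frac{\Lambda\sigma_e^2}{n\sigma_a^2}+\omega^2\Big).
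\]
\end{theorem}

For a constant tensor, the bound is at most $C\mu\Lambda\sigma_e^2$, so $\Lambda$ takes the place of $D$ in the steady-state error. It also holds for $d_4<d_3$, where one window cannot identify even a rank-one tensor~\cite[Proposition~1]{qin}. The same tools remove the norm constraints and the logarithm from the one-window result itself.

\begin{proposition}\label{prop:window}
Let $\calX^\star\in\setX$ be constant over a window, and let the noise be Gaussian and satisfy (ii). Condition on inputs with $\|\mA_i\mA_i^\top/(d_4\sigma_a^2)-\mI\|\le\delta<1$. For every $t>0$, with probability at least $1-e^{-t}$, every $\widehat\calX\in\setX$ whose squared loss on the window is at most that of $\calX^\star$ satisfies
\[
\|\widehat\calX-\calX^\star\|_F^2\le C\,\frac{(1+\delta)(\Lambda+t)}{(1-\delta)^2d_4}\,\frac{\sigma_e^2}{\sigma_a^2},
\]
with a universal constant $C$.
\end{proposition}

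Both results are proved in Appendix~\ref{app:struct}. Covering bounds for related sets use incoherence~\cite{tanner} or lose a logarithm of the ambient dimension~\cite{zhang}. We avoid both through two classical tools, Warren's count of sign patterns~\cite{warren} and Dudley's random separation argument~\cite{dudley}. Sign patterns have been counted for tensor networks in~\cite{khavari}.

\section{Conclusion}

We determined the steady-state and tracking errors of sliding-window SGD beyond the small-step regime, uniformly in the window length, and transferred sparse plus low-rank recovery from one window to the stream. Condition \eqref{step} does not cover $\nu d_3\to\infty$ with $d_4=O(d_3)$. Theorem~\ref{thm:struct} is a statistical guarantee: it assumes an exact projection, and it does not analyze the hard thresholding recursions of~\cite{qin}, which feed the projection back into the iterate.

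\appendix

\section{Stability of the Sliding-window Recursion}

\paragraph{Setting and notation.}
Write $d=d_3$ and $m=d_4$. Dividing inputs and responses by $\sigma_a$, we assume $\sigma_a=1$. Extend the inputs and the noise to all integer times. Sample $j$ is used at the times $W_j=\{j,\dots,j+m-1\}$, and $W=W_0$. Let
\[
\mH_t=\tfrac1m\mA_t\mA_t^\top,\qquad \mM_t=\mI-\nu\mH_t,\qquad \mG(t,s)=\mM_{t-1}\cdots\mM_{s+1},
\]
where $\mG(s+1,s)=\mI$ and $\mG(t,s)=0$ for $t\le s$. A superscript $(j)$ means that $\va_j$ is replaced by zero.

The norm $\|\cdot\|_{L_q}$ is taken over the inputs, using the spectral norm for matrices. Bounds stated for an unspecified $q\ge2$ hold for any prescribed $q$ once $c_0$ is small enough. Only finitely many $q$ are needed, and no other constant depends on $c_0$. Let $\phi_k=e^{-c\nu k}\mathbf 1_{k\ge1}$, where $c$ may decrease from line to line, and let $\chi_{t,j}=h\sum_{s\in W_j}\phi_{t-s}$. Then
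\begin{equation}\label{chi}
\chi_{t,j}\le C/n,\qquad \sum_j\chi_{t,j}\le C,\qquad d/n\le\tau,\qquad 1/n\le\varepsilon\le Cd/n .
\end{equation}
By~\cite[Theorem~4.6.1]{vershynin}, a matrix $\mA$ of $k$ inputs satisfies, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{cov}
\|\tfrac1k\mA\mA^\top-\mI\|\le C\max\{\delta,\delta^2\},\quad \delta=\frac{\sqrt d+u}{\sqrt k},\qquad\text{and}\qquad \|\mA\|\le\sqrt k+C(\sqrt d+u).
\end{equation}

\begin{lemma}\label{lem:stab}
Under (i), (iv) and \eqref{step}, $\|\mG(t,s)\|_{L_q}\le C\phi_{t-s}$. Moreover, for some $\beta=c\nu$,
\[
\mQ_t=\sum_{s<t}e^{\beta(t-s)}\mG(t,s)\,\nu\mH_s\,\mG(t,s)^\top\quad\text{satisfies}\quad\|\mQ_t\|_{L_q}\le C .
\]
Both bounds remain valid when one input is replaced by zero.
\end{lemma}

\begin{proof}
Each step below also applies with one input deleted.

\paragraph{Step 1: one factor.}
We claim that
\begin{equation}\label{tail}
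\Prob(\|\nu\mH_t\|>y)\le Ce^{-cy/h},\qquad y\ge2-\eta/2 .
\end{equation}
We have $\|\nu\mH_t\|^{1/2}=\sqrt h\|\mA_t\|$. If $hd$ is below a small constant, \eqref{tail} follows from \eqref{cov} with $u=c\sqrt{y/h}$. Otherwise \eqref{step} forces $\nu d\le\tau$, and so $m\le C$. Since $hb_a\le2-\eta$ and $(1-\eta/8)y\ge2-3\eta/4$, assumption (iv) gives $h\|\va_j\|_2^2\le(1-\eta/8)y$ except with probability $2e^{-cy/h}$. Conditionally on such an $\va_j$, we have $h|\va_j^\top\va_k|\le\eta y/(8m)$ for $k\ne j$, with a failure probability of the same form. Gershgorin's theorem for $h\mA_t^\top\mA_t$ proves \eqref{tail}.

Put $Y_t=\max\{1,\|\nu\mH_t\|-1\}\ge\|\mM_t\|$. Integrating \eqref{tail} gives $\E Y_t^{4qm}\le1+Ce^{-cm/\nu}$ for small $\nu$. The $Y_t$ in one residue class modulo $m$ are independent. By H\"older's inequality over the classes, a product $\bs\Pi$ of $k$ consecutive factors satisfies
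\begin{equation}\label{crude}
\E\|\bs\Pi\|^{4q}\le(1+Ce^{-cm/\nu})^{k/m}.
\end{equation}

\paragraph{Step 2: long windows.}
By \eqref{cov}, there is $C_1\ge3$ such that $m\ge C_1d$ implies $\frac12\mI\preceq\mH_t\preceq2\mI$ except with probability $2e^{-cm}$. Suppose $\nu m>C_1\tau$. Then $m\ge C_1d$ in both alternatives of \eqref{step}. For $k\le m$ factors, a union bound, \eqref{crude} and the Cauchy--Schwarz inequality give
\[
\E\|\bs\Pi\|^{2q}\le e^{-q\nu k}+Ce^{-cm}\le2e^{-q\nu k},
\]
because $\nu$ is small and $m\ge1/\nu$. For the block length $\ell=m$, this is at most $e^{-\nu\ell}$.

\paragraph{Step 3: short windows.}
Suppose $\nu m\le C_1\tau$. Then $\nu d\le\tau$ in both alternatives. Let $\ell$ be the least multiple of $m$ with $\nu\ell\ge L$, where $L\ge4$ is chosen below, and consider a block of $\ell$ times. By \eqref{tail}, and by \eqref{cov} with $u=\nu^{-1/2}$, there is a constant $R$ independent of $L$ such that
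\begin{equation}\label{good}
\|\nu\mH_t\|\le\min\{2-\eta/2,\ R/m\}\quad\text{throughout the block},
\end{equation}
except with probability $C\ell e^{-c/\nu}$.

Start $\vv_{t+1}=\mM_t\vv_t$ from a fixed unit vector $\vv$. Cut the block into intervals $I=\{t_0,\dots,t_0+m-1\}$, and put $\Delta=\sum_{t\in I}\nu\vv_t^\top\mH_t\vv_t$. On \eqref{good},
\[
\|\vv_{t_0+m}\|_2^2\le\|\vv_{t_0}\|_2^2-\tfrac\eta2\Delta,\qquad \|\vv_t-\vv_{t_0}\|_2^2\le R\Delta\quad(t\in I),
\]
where the second bound uses the Cauchy--Schwarz inequality. Each of the first $\lceil m/2\rceil$ samples arriving in $I$ is used at least $m/2$ times in $I$. Therefore
\[
\frac\nu2\sum_{j=t_0}^{t_0+\lceil m/2\rceil-1}(\va_j^\top\vv_{t_0})^2\le\sum_{t\in I}\nu\vv_{t_0}^\top\mH_t\vv_{t_0}\le2(1+R^2)\Delta .
\]
Multiplying over the intervals gives $\|\bs\Pi\vv\|_2^2\le\exp(-c\nu\sum_j\xi_j)$. The sum has at least $\ell/2-1$ terms $\xi_j=(\va_j^\top\bs u_j)^2$, where $\bs u_j$ is a unit vector determined by the inputs before time $j$.

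Each $\xi_j$ has conditional mean $1$ and conditional second moment at most $C$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's bound give $\sum_j\xi_j\ge\ell/8$, except with probability $e^{-c\ell}$. A $\frac12$-net of the sphere has at most $5^d\le e^{2\tau/\nu}$ points. For a large constant $L$, a union bound over the net gives $\|\bs\Pi\|\le\frac12$, except with a probability that tends to zero with $\nu$. By \eqref{crude}, $\E\|\bs\Pi\|^{2q}\le\frac12$ for a full block, and $\E\|\bs\Pi\|^{2q}\le C$ for a shorter one.

\paragraph{Step 4: many blocks.}
In both cases $\ell\ge m$, a full block has $\E\|\bs\Pi\|^{2q}\le e^{-c\nu\ell}$, and a block of length $k<\ell$ has $\E\|\bs\Pi\|^{2q}\le Ce^{-c\nu k}$. The even blocks are independent, and so are the odd blocks. The Cauchy--Schwarz inequality gives the bound on $\mG$.

\paragraph{Step 5: energy.}
Let $\epsilon_s=\|\nu\mH_s\|^2\mathbf 1\{\|\nu\mH_s\|>2-\eta/2\}$. By \eqref{tail}, $\|\epsilon_s\|_{L_q}\le C\nu$. Checking eigenvalues gives $\frac\eta2\nu\mH_s\preceq\mI-\mM_s^2+\epsilon_s\mI$. With $\mP_k=\mG(t,t-k)\mG(t,t-k)^\top$, summation by parts yields
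\[
\tfrac\eta2\mQ_t\preceq\sum_{k\ge1}e^{\beta k}(\mP_k-\mP_{k+1}+\epsilon_{t-k}\mP_k)=\mI+\sum_{k\ge1}e^{\beta k}(1-e^{-\beta}+\epsilon_{t-k})\mP_k .
\]
For small $\beta/\nu$, the bound on $\mG$ shows that the right side has $L_q$ norm at most $C$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:steady} and~\ref{thm:track}}\label{app:main}

\subsection{The stationary recursion}\label{app:stationary}

Let $\mathsf H$ be the Hilbert space of square-integrable $d_1\times d_2$ random matrices that are functions of the noise and of the processes in (iii). For fixed inputs, the $d$ frontal slices of a tensor form a column in $\mathsf H^d$. We write $|\cdot|$ for the norms of $\mathsf H$ and $\mathsf H^d$. In this appendix, $\E$ refers to the inputs only. For deterministic $\vx,\vy\in\mathsf H^d$, an input $\va$ and a random $\xi\in\mathsf H$,
\begin{equation}\label{hilbert}
\E\ip{\va^\top\vx}{\va^\top\vy}=\ip{\vx}{\vy},\qquad\|\va^\top\vx\|_{L_q}\le C|\vx|,\qquad|\E[\va\xi]|\le C\|\xi\|_{L_{3/2}} .
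\end{equation}
The second bound follows from (iv) and Minkowski's inequality in an orthonormal basis of $\mathsf H$. The third follows by duality.

We study the recursion
\begin{equation}\label{rec}
\vx_{t+1}=\vx_t-h\sum_{j:\,t\in W_j}\va_jr_j(t),\qquad r_j(t)=\va_j^\top(\vx_t-\vz_j)-e_j(t).
\end{equation}
By Lemma~\ref{lem:stab}, it has the stationary solution
\[
\vx_t=h\sum_{s<t}\ \sum_{j:\,s\in W_j}\mG(t,s)\va_j\big(\va_j^\top\vz_j+e_j(s)\big).
\]
Take $\vz_j=\calZ_j$ and $e_j(t)=\mE_j$. The difference between $\calX_t$ and this solution is
\[
\mG(t,-1)(\calX_0-\vx_0)+h\sum_{0\le s<t}\ \sum_{j:\,s\in W_j}\mG(t,s)\va_j\va_j^\top(\calX_j^\star-\vz_j),
\]
which tends to zero in $L_2$ by Lemma~\ref{lem:stab} and (iii). Hence the limits in both theorems exist and equal $\E|\vx_0-\vz_0|^2$.

The contributions of the noise and of the target are orthogonal in $\mathsf H$, so we treat them separately. We allow a more general noise, which is needed in Appendix~\ref{app:invert}.
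\begin{itemize}
\item[(N)] Here $\vz_j=0$ and $\ip{e_j(j+l)}{e_{j'}(j'+l')}=\mathbf 1_{j=j'}\mB(l,l')$, for an arbitrary positive semidefinite $\mB$ and a suitable Hilbert space. Put $\Xi=\|\mB\|_{\max}\,d/n$. The actual noise has $\mB=d_1d_2\sigma_e^2\mJ$.
\item[(D)] Here $e_j=0$ and $\vz_j=\calZ_j$. Put $\mB=\mB_Z$ and $\Xi=\omega^2$.
\end{itemize}

\begin{lemma}\label{lem:apriori}
In both cases, $\|\vx_t-\vz_t\|_{L_q}^2\le C\Xi$, and the same holds for $\vx_t^{(0)}$.
\end{lemma}

\begin{proof}
In case (N), the terms with different $j$ are orthogonal, and the $j$th has $L_q$ norm at most $C\sqrt{d\|\mB\|_{\max}}\,\chi_{t,j}$. Now use \eqref{chi}. In case (D), the sum $\sum_{s<t}\mG(t,s)\nu\mH_s$ telescopes to $\mI$. The Cauchy--Schwarz inequality then gives
\[
|\vx_t-\vz_t|^2\le\|\mQ_t\|\sum_{s<t}e^{-\beta(t-s)}h\sum_{j:\,s\in W_j}|\va_j^\top(\vz_j-\vz_t)|^2 .
\]
We conclude by Lemma~\ref{lem:stab}, \eqref{hilbert} and $|\vz_j-\vz_t|\le C\omega(1+|t-j|/n)$. Deleting an input changes nothing in this argument.
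\end{proof}

\subsection{Accuracy of the response equations}

Identify a sequence with its generating series in $\zeta$, and put $\Sigma=\sum_{l<m}(1-l/m)f_l\zeta^l$. Then \eqref{fg} reads
\begin{equation}\label{dyson}
f=(1+hdg)^{-1},\qquad(\zeta^{-1}-1+\nu\Sigma)g=1 .
\end{equation}
Write $\va=\va_0$. For $t\in\mathbb Z$ and $s\in W$, let
\[
\widehat\mU(t,s)=h\,\va^\top\mG^{(0)}(t,s)\va,\qquad\mU(t,s)=hd\,g_{t-s}.
\]
On $W\times W$, the kernel $\widehat\mU$ is strictly lower triangular, and we put $\widehat\mF=(\mI+\widehat\mU)^{-1}$. For such kernels define $[\mU]_q=\sup_t\sum_{s\in W}\|\mU(t,s)\|_{L_q}$, omitting $q$ for deterministic ones. These norms obey H\"older's inequality for kernel products. Finally, let $\bar g_k=\frac1d\E\tr\mG(k,0)$, so that $|\bar g_k|\le C\phi_k$.

\begin{lemma}\label{lem:response}
We have $\|g-\bar g\|_\infty+\nu\|g-\bar g\|_1\le C\varepsilon$ and $\sum_{l=1}^{m-1}|f_l|\le Cd/n$. Moreover,
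\[
[\widehat\mU]_q+[\mU]\le\frac{Cd}n,\quad[\widehat\mF]_q\le C,\quad[\widehat\mU-\mU]_2+[\widehat\mF-\mF]_{7/4}\le C\varepsilon,\quad[\E\widehat\mU-\mU]\le\frac{C\varepsilon d}n .
\]
\end{lemma}

\begin{proof}
Let $\bar f$, $\bar\Sigma$, $\bar\mU$ and $\bar\mF$ be built from $\bar g$ as $f$, $\Sigma$, $\mU$ and $\mF$ are built from $g$, starting with $\bar f=(1+hd\bar g)^{-1}$.

\paragraph{Step 1: concentration.}
Variation of constants gives
\begin{equation}\label{resolvent}
\mG(t,s)=\mG^{(j)}(t,s)-h\sum_{l\in W_j}\mG^{(j)}(t,l)\va_j\va_j^\top\mG(l,s).
\end{equation}
It follows that $\widehat\mF(t,s)=\mathbf 1_{t=s}-h\va^\top\mG(t,s)\va$. Lemma~\ref{lem:stab} and \eqref{chi} give $[\widehat\mU]_q\le Cd/n$ and $[\widehat\mF]_q\le C$. With \eqref{resolvent}, they also give
\begin{equation}\label{trace}
\|\tr\mG(t,s)-\tr\mG^{(j)}(t,s)\|_{L_2}\le Cd\,\chi_{t,j}\phi_{t-s}.
\end{equation}
By the Efron--Stein inequality, $\Var(\tr\mG(t,s))\le C(d^2/n)\phi_{t-s}^2\le Cd\phi_{t-s}^2$. By the definition of $\kappa$,
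\[
\|\va^\top\mG^{(0)}(t,s)\va-\tr\mG^{(0)}(t,s)\|_{L_2}\le C\sqrt{\kappa d}\,\phi_{t-s}.
\]
Multiplying these bounds by $h$ and summing over $s\in W$, we obtain
\[
[\widehat\mU-\bar\mU]_2\le C\varepsilon,\qquad[\E\widehat\mU-\bar\mU]\le Cd/n^2 .
\]
The identity $\widehat\mF-\bar\mF=-\widehat\mF(\widehat\mU-\bar\mU)\bar\mF$ gives $[\bar\mF]\le C+C\varepsilon[\bar\mF]$. Hence $[\bar\mF]\le C$, and then $[\widehat\mF-\bar\mF]_{7/4}\le C\varepsilon$.

\paragraph{Step 2: an approximate equation.}
For $t\in W$ and any $s$, \eqref{resolvent} gives
\[
\va^\top\mG(t,s)\va=\sum_{l\in W}\widehat\mF(t,l)\,\va^\top\mG^{(0)}(l,s)\va .
\]
Replace $\widehat\mF$ by $\bar\mF$, take expectations and use \eqref{trace}. This yields
\[
\sum_{s\in\mathbb Z}\Big|\tfrac1d\E[\va^\top\mG(t,s)\va]-\sum_{l=0}^t\bar f_l\,\bar g_{t-s-l}\Big|\le\frac{C\varepsilon}\nu .
\]
Insert this, shifted to each of the $m$ samples in the window, into the expected trace of $\mG(k+1,0)=\mM_k\mG(k,0)+\mathbf 1_{k=0}\mI$. Since $hm=\nu$,
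\[
(\zeta^{-1}-1+\nu\bar\Sigma)\bar g=1+\varrho,\qquad\varrho_0=0,\qquad\|\varrho\|_1\le C\varepsilon .
\]

\paragraph{Step 3: comparison.}
Together with \eqref{dyson}, this gives
\begin{equation}\label{compare}
g=\frac{\bar g}{1+\varrho-\nu\bar g(\bar\Sigma-\Sigma)},\qquad f=\frac{\bar f}{1+hd\bar f(g-\bar g)},\qquad f-\bar f=-hd\,f\bar f(g-\bar g).
\end{equation}
Let $\|\cdot\|_{1,t}$ be the $\ell_1$ norm of the coefficients up to degree $t$, which is submultiplicative. Put $\delta_t=\varepsilon+\|f-\bar f\|_{1,t}$, so that $\delta_0=\varepsilon$.

Suppose $1\le t<m$ and $\delta_{t-1}$ is below a small constant. Since $\bar g_0=0$, the first denominator in \eqref{compare} is within $C\delta_{t-1}\le\frac12$ of $1$ in $\|\cdot\|_{1,t}$. Hence
\[
\max_{l\le t}|g_l-\bar g_l|+\nu\|g-\bar g\|_{1,t}\le C\delta_{t-1},\qquad hd\|g-\bar g\|_{1,t}\le C(d/n)\delta_{t-1}.
\]
The second identity now gives $\|f\|_{1,t}\le C$, and the third gives both
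\[
\delta_t\le(1+Chd)\delta_{t-1}\qquad\text{and}\qquad\delta_t\le\varepsilon+C(d/n)\delta_{t-1}.
\]
If $\nu d\le\tau$, the first bound keeps $\delta_t\le e^{C\tau}\varepsilon$. If $d\le c_0m$, the second keeps $\delta_t\le2\varepsilon$. For small $c_0$ the induction therefore closes, and $\delta_{m-1}\le C\varepsilon$.

Thus $\|\Sigma-\bar\Sigma\|_1\le C\varepsilon$, and the first identity in \eqref{compare}, now without truncation, gives the bounds on $g-\bar g$. Consequently $[\mU-\bar\mU]\le C\varepsilon d/n$. The remaining claims follow from Step~1 and $f-1=-hdgf$.
\end{proof}

In particular, $\|g\|_\infty\le C$ and $\|g\|_1\le C/\nu$. By \eqref{dyson}, convolution with $g$ inverts the operator
\[
(\mathscr Ax)_t=x_{t+1}-x_t+h\sum_{i=0}^{m-1}\sum_{l=0}^if_lx_{t-l}
\]
on bounded two-sided sequences. Setting $\zeta=1$ in \eqref{dyson} also gives $\sum_kp_k=1$.

\subsection{The correlation equation}

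Let $\bar\vx_t=\sum_kp_k\vz_{t-k}$, $\vy_t=\vx_t-\bar\vx_t$ and $\vy_t^{(0)}=\vx_t^{(0)}-\bar\vx_t$. Put $v(k)=\E\ip{\vy_k}{\vy_0}$ and $\mV=(v(l-l'))_{l,l'\in W}$. The matrix $\mV$ is positive semidefinite.

\begin{lemma}\label{lem:corr}
In both cases, $v(0)\le C\Xi$ and $\|\mV-\T(\mV+\mB)\|_{\max}\le C\varepsilon\Xi$. In case (D), also $|\E\vy_t|\le C\varepsilon\omega$, $|\bar\vx_t-\vz_t|\le C\omega$ and $|\bar\vx_{t+1}-\bar\vx_t|\le C\nu\omega$.
\end{lemma}

\begin{proof}
By stationarity, every estimate for sample $0$ holds for each sample after a shift.

\paragraph{Step 1: removing one sample.}
Write $r=r_0$. For $s\in W$, put $u'(s)=\va^\top(\vx_s^{(0)}-\vz_0)$ and $u=u'-e_0$. Subtracting the two recursions gives $\vx_t-\vx_t^{(0)}=-h\sum_{s\in W}\mG^{(0)}(t,s)\va\,r(s)$. Hence
\begin{equation}\label{cavity}
r=\widehat\mF u,\qquad\va^\top\vy_t=\va^\top\vy_t^{(0)}-(\widehat\mU\widehat\mF u)(t)\quad(t\in\mathbb Z).
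\end{equation}
By Lemma~\ref{lem:apriori} and \eqref{hilbert}, $\|u'(s)\|_{L_q}^2\le C\Xi$, while $|e_0(s)|^2\le\Xi n/d$. Split $\vy_t-\vy_t^{(0)}=\bs\delta_t'+\bs\delta_t''$ into the parts coming from $u'$ and from $e_0$. By \eqref{chi},
\begin{equation}\label{delta}
\|\bs\delta_t'\|_{L_2}\le\frac{C\sqrt{d\,\Xi}}n\le C\varepsilon\sqrt\Xi,\qquad\|\bs\delta_t''\|_{L_2}^2\le\frac{C\Xi}n\le C\varepsilon\Xi .
\end{equation}
For every realization of the inputs, the components of $e_0$ and $\bs\delta''$ are orthogonal in $\mathsf H$ to those of $u'$, $\vy^{(0)}$ and $\bs\delta'$.

\paragraph{Step 2: the mean in case (D).}
By Lemma~\ref{lem:response}, $\|r(i)-(\mF u)(i)\|_{L_{3/2}}\le C\varepsilon\omega$. Using \eqref{hilbert} and \eqref{delta}, we get
\[
\E[\va\,r(i)]=\sum_{l=0}^if_l(\E\vx_{i-l}-\vz_0)+O(\varepsilon\omega).
\]
Taking expectations in \eqref{rec} gives $(\mathscr A\E\vx)_t=h\sum_{i<m}\Phi_i\vz_{t-i}+O(\nu\varepsilon\omega)$. The sequence $\bar\vx$ solves this equation without remainder, that is,
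\begin{equation}\label{mean}
\bar\vx_{t+1}-\bar\vx_t=-h\sum_{i=0}^{m-1}\sum_{l=0}^if_l(\bar\vx_{t-l}-\vz_{t-i}).
\end{equation}
Convolving with $g$ gives $|\E\vy_t|\le C\varepsilon\omega$. Lemma~\ref{lem:apriori} then gives $|\bar\vx_t-\vz_t|\le C\omega$, and \eqref{mean} bounds the increments. In case (N), $\bar\vx=\vz=0$. Thus $\|\vy_t\|_{L_q}^2+\|\vy_t^{(0)}\|_{L_q}^2\le C\Xi$ in both cases.

\paragraph{Step 3: second moments.}
By \eqref{delta} and orthogonality, $\E\ip{\vy_l^{(0)}}{\vy_t^{(0)}}=v(l-t)+O(\varepsilon\Xi)$. Since $\va$ is independent of $\vy^{(0)}$, \eqref{hilbert} and Step~2 give
\begin{align*}
\E\ip{u'(l)}{\va^\top\vy_t^{(0)}}&=v(l-t)+O(\varepsilon\Xi),\\
\E\ip{u(l)}{u(l')}&=(\mV+\mB)(l,l')+O(\varepsilon\Xi).
\end{align*}
By \eqref{cavity} and orthogonality, for $i\in W$ and $t\in\mathbb Z$,
\[
\E\ip{r(i)}{\va^\top\vy_t}=\E\ip{(\widehat\mF u')(i)}{\va^\top\vy_t^{(0)}}-\E\ip{(\widehat\mF u)(i)}{(\widehat\mU\widehat\mF u)(t)} .
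\]
Replace each $\widehat\mF$ by $\mF$. By Lemma~\ref{lem:response} and H\"older's inequality, this costs $C\varepsilon\Xi$ in the first term and $C\varepsilon(d/n)(\Xi n/d)=C\varepsilon\Xi$ in the second.

Next replace $\widehat\mU$ by $\mU$, using $\ip{u(l)}{u(l')}=\ip{u'(l)}{u'(l')}+\ip{e_0(l)}{e_0(l')}$. The first summand costs $C[\widehat\mU-\mU]_2\,\Xi$. The second is deterministic, so it costs only $C[\E\widehat\mU-\mU]\,\Xi n/d$. Both costs are $O(\varepsilon\Xi)$. With $\mR=\mF(\mV+\mB)\mF^\top$, we obtain, uniformly in $i$ and $t$,
\begin{equation}\label{cross}
\E\ip{r(i)}{\va^\top\vy_t}=\sum_{l=0}^if_l\,v(i-t-l)-hd\sum_{l\in W}\mR(i,l)g_{t-l}+O(\varepsilon\Xi).
\end{equation}

\paragraph{Step 4: closing the equation.}
Pair \eqref{rec} at time $k$ with $\vy_0$, and shift each sample to time $0$:
\[
v(k+1)-v(k)=-h\sum_{i\in W}\E\ip{r(i)}{\va^\top\vy_{i-k}}-\ip{\bar\vx_{k+1}-\bar\vx_k}{\E\vy_0}.
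\]
The last term is $O(\nu\varepsilon\Xi)$ by Step~2. Hence \eqref{cross} gives
\[
(\mathscr Av)_k=h^2d\sum_{i,l\in W}\mR(i,l)\,g_{i-l-k}+O(\nu\varepsilon\Xi),\qquad k\in\mathbb Z .
\]
Convolving with $g$ yields $v(k)=h^2d\sum_{i,l}\mR(i,l)\gamma(k-i+l)+O(\varepsilon\Xi)$, which is the claim.
\end{proof}

\subsection{Solving the correlation equation}\label{app:invert}

\begin{lemma}\label{lem:invert}
For symmetric $\mB$, $\sum_{i\ge1}\|\T^i\mB\|_{\max}\le C(d/n)\|\mB\|_{\max}$. The map $\T$ preserves positive semidefiniteness.
\end{lemma}

\begin{proof}
Since $\|\gamma\|_\infty\le C/\nu$, $\|\gamma\|_1\le C/\nu^2$ and $[\mF]\le C$,
\[
\|\T\mB\|_{\max}\le Ch^2dm\min\{m/\nu,1/\nu^2\}\|\mB\|_{\max}\le C(d/n)\|\mB\|_{\max}.
\]
Moreover, $\T\mB$ is the Toeplitz matrix of the real even symbol
\[
h^2d\,|g(e^{\mathrm i\theta})|^2\sum_{l,l'}(\mF\mB\mF^\top)(l,l')\,e^{\mathrm i(l-l')\theta},
\]
which is nonnegative if $\mB\succeq0$. It remains to show $\sum_{i\ge0}\|\T^i\mB\|_{\max}\le C\|\mB\|_{\max}$. If $d\le c_0m$, this is immediate from the first display.

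Let $\nu d\le\tau$. The symbol then has $L_1$ norm at most $Ch^2dm^2\gamma(0)\|\mB\|_{\max}\le C\|\mB\|_{\max}$. Its positive and negative parts express $\T\mB$ as a difference of two positive semidefinite matrices with entries at most $C\|\mB\|_{\max}$. So we may assume $\mB\succeq0$.

We now transfer the stability of the algorithm to $\T$, by an argument in the style of Datko~\cite{datko}. Apply Lemma~\ref{lem:corr} in case (N) with this $\mB$, and iterate $k$ times:
\[
\mV=\sum_{i=1}^k\T^i\mB+\T^k\mV+O(C^k\varepsilon\|\mB\|_{\max}).
\]
The terms other than the remainder are positive semidefinite Toeplitz matrices, whose norms equal their $(0,0)$ entries. Since $v(0)\le C\|\mB\|_{\max}$, there is $C_2$ independent of $k$ such that
\[
\sum_{i=0}^k\|\T^i\mB\|_{\max}\le C_2\|\mB\|_{\max}\qquad\text{for all }\mB\succeq0,\text{ provided }C^k\varepsilon\le1 .
\]
Applying this to $\T^i\mB$ gives $\|\T^k\mB\|_{\max}\le C_2\|\T^i\mB\|_{\max}$ for $i\le k$. Summing over $i$ gives $(k+1)\|\T^k\mB\|_{\max}\le C_2^2\|\mB\|_{\max}$. Take $k=\lceil2C_2^2\rceil$, and then $c_0\le C^{-k}$. Now $\T^k$ halves the norm of every positive semidefinite matrix, and the full series is at most $2C_2\|\mB\|_{\max}$.
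\end{proof}

\begin{proof}[Proof of \eqref{steady} and \eqref{track}]
Lemmas~\ref{lem:corr} and~\ref{lem:invert} give $v(0)=\Psi(\mB)+O(\varepsilon\Xi)$. In case (N), this is the error. In case (D), the bound on $\E\vy_0$ gives
\[
\E|\vx_0-\vz_0|^2=\mB_Z(0,0)+v(0)+O(\varepsilon\omega^2).
\]
Adding the two cases proves \eqref{track}.

By Lemma~\ref{lem:response}, $|p_k|\le C/n$, and $\sum_{k>C'n}|p_k|\le Ce^{-cC'}+C\varepsilon\le\frac12$ for a large constant $C'$. Since $\sum_kp_k=1$, it follows that $\|p\|_2^2\ge c/n$. Thus
\[
cd/n\le d\|p\|_2^2=(\T\mJ)(0,0)\le\Psi(\mJ)\le Cd/n,
\]
which proves \eqref{steady}.

Under \eqref{ar}, $\ip{\vz_k}{\vz_0}=\frac{D\lambda\sigma_q^2}{2-\lambda}(1-\lambda)^{|k|}$, and so
\begin{equation}\label{omega}
\omega^2\le2D\lambda^2\sigma_q^2\min\{n,1/\lambda\}.
\end{equation}
The coefficient of $\lambda\calQ_{-k}$ in $\calZ_0-\bar\calZ_0$ is $(1-\lambda)^k-\sum_{l=1}^kp_l(1-\lambda)^{k-l}$. It is at least $\frac12$ for $0\le k\le c\min\{n,1/\lambda\}$. Hence $\mB_Z(0,0)\ge c\omega^2$. Since $\Psi(\mB_Z)\ge0$, the relative bound in Theorem~\ref{thm:track} follows.
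\end{proof}

\subsection{The closed forms}

\begin{proof}[Proof of Theorem~\ref{thm:steady}(a) and \eqref{closed}]
Let $\nu m\le c_0$. Then $\nu d\le\tau$, $n\asymp1/\nu$ and $hd\le2-\eta$. If $hd\le1$, then $1-e^{-\nu d}\le\alpha\le\min\{1,\nu d\}$. Otherwise $\eta\le\alpha\le2-\eta$ and $1\le\nu d\le\tau$. In both cases $\alpha\asymp\nu d$ and $2-\alpha\ge\eta$.

\paragraph{Step 1: the effective step size.}
By \eqref{fg}, $g_t=1+O(\nu m)$ for $1\le t\le m$. The series $f^\circ=(1+hd\,\zeta/(1-\zeta))^{-1}$ has partial sums $(1-hd)^l$ and satisfies $\|f^\circ\|_{1,m}\le1+\tau$. From $f-f^\circ=-hd\,ff^\circ(g-\zeta/(1-\zeta))$ we get $\Phi_l=(1-hd)^l+O(\nu m)$ for $l<m$. Therefore
\[
\nu':=\nu\Sigma(1)=h\sum_{l<m}\Phi_l=\frac\alpha d\big(1+O(\nu m)\big)\asymp\nu .
\]

\paragraph{Step 2: the noise.}
Let $\tilde g_k=(1-\nu')^{k-1}$ for $k\ge1$. Since $\|(1-\zeta)\tilde g\|_1=2$, we have $\|(\Sigma-\Sigma(1))\tilde g\|_1\le Cm$. The identity $g-\tilde g=-\nu g\tilde g(\Sigma-\Sigma(1))$ gives $\|g-\tilde g\|_1\le Cm$. Hence $\gamma(k)=\frac1{2\nu'}+O(m)$ for $|k|\le2m$, and, entrywise,
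\[
\T\mJ=\tfrac\alpha2\mJ+O(\alpha\nu m).
\]
Insert this in $\Psi(\mJ)=(\T\mJ)(0,0)+\Psi(\T\mJ)$ and use Lemma~\ref{lem:invert}. We get $(1-\frac\alpha2)\Psi(\mJ)=\frac\alpha2+O(\alpha\nu m)$, which is (a).

\paragraph{Step 3: the drift.}
Let $\tilde\vx_t=\nu'\sum_k\tilde g_k\vz_{t-k}$. Then $|\tilde\vx_t-\vz_t|\le C\omega$, and the increments of both $\tilde\vx$ and $\bar\vx$ are $O(\nu\omega)$. So \eqref{mean} reads
\[
\bar\vx_{t+1}-(1-\nu')\bar\vx_t=h\sum_{i<m}\Phi_i\vz_{t-i}+O(\nu^2m\omega).
\]
Convolving with $\tilde g$ gives $\bar\vx_t=\frac h{\nu'}\sum_{i<m}\Phi_i\tilde\vx_{t-i}+O(\nu m\omega)=\tilde\vx_t+O(\nu m\omega)$. Thus $\mB_Z=|\tilde\vx_0-\vz_0|^2\mJ+O(\nu m\omega^2)$, and
\[
\mB_Z(0,0)+\Psi(\mB_Z)=\frac2{2-\alpha}|\tilde\vx_0-\vz_0|^2+O(\nu m\omega^2).
\]
Under \eqref{ar}, summing geometric series gives
\[
|\tilde\vx_0-\vz_0|^2=\frac{2D\lambda^2\sigma_q^2}{(2-\lambda)(2-\nu')(\lambda+\nu'-\lambda\nu')}=\frac{D\lambda^2\sigma_q^2\,(1+O(\nu m))}{(2-\lambda)(\lambda+\alpha/d)} .
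\]
By \eqref{omega}, this is at least $c\omega^2$, and \eqref{closed} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steady}(b)]
Let $g'_k=(1-\nu)^{k-1}$ for $k\ge1$, and $p'=hg'\sum_{l<m}\zeta^l$. Then $\|p'\|_2^2=\nu\rho_{d_4}/(2-\nu)\asymp1/n$. Lemma~\ref{lem:response} gives $\|\Sigma-1\|_1+\max_{l<m}|\Phi_l-1|\le Cd/n$. Since $g-g'=-\nu gg'(\Sigma-1)$, it follows that $\|p-p'\|_1\le Cd/n$. Both sequences are bounded by $C/n$. Hence
\[
\Psi(\mJ)=d\|p\|_2^2+\Psi(\T\mJ)=d\|p'\|_2^2+O(d^2/n^2).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:unstable}}\label{app:unstable}

\begin{proof}
Constants here depend on $m$ and $\vartheta$. We have $\det\mM_0=\prod_{l=1}^m(1-\lambda_l)$, where the $\lambda_l$ are the eigenvalues of $\frac\vartheta d\mA_0^\top\mA_0$. By \eqref{cov} applied to $\mA_0^\top$, they all exceed $1+\vartheta/2>2$, outside an event of probability $2e^{-cd}$.

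Each $\lambda_l$ is $\|\mA_0\|_F^2$ times an independent factor, and $\log\|\mA_0\|_F^2$ has density at most $\sqrt{md}$. Thus $\Prob(|1-\lambda_l|\le u)\le3\sqrt{md}\,u$ for $u\le\frac12$. The negative part of $\log|1-\lambda_l|$ therefore has second moment $O(\sqrt d)$. By the Cauchy--Schwarz inequality,
\[
\E\log|\det\mM_0|\ge m\log(\vartheta/2)-o(1)>0
\]
for large $d$. The arithmetic--geometric mean inequality and Jensen's inequality give
\[
\E\|\mM_{i-1}\cdots\mM_0\|_F^2\ge d\exp\Big(\frac{2i}d\,\E\log|\det\mM_0|\Big)\to\infty .
\]
So some column of this product has unbounded second moment. Choose an initial error with the corresponding coordinate vector as a mode-3 fiber. The noise only adds a nonnegative term to the mean squared error.
\end{proof}

\section{Proofs for Section~\ref{sec:struct}}\label{app:struct}

Define the seminorm $\mathsf w(\calG)=\sup\{\ip{\calG}{\calH}:\calH\in\setX-\setX,\ \|\calH\|_F=1\}$.

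\begin{lemma}\label{lem:width}
If $\calG$ is centered Gaussian with covariance at most $\sigma^2\mI$, then $\E\mathsf w(\calG)^2\le C\sigma^2\Lambda$ and $\Prob(\mathsf w(\calG)^2>C\sigma^2(\Lambda+t))\le e^{-t}$, with a universal constant $C$.
\end{lemma}

\begin{proof}
The closure does not affect $\mathsf w$. Without it, $\setX-\setX$ is a union of $\binom Ds^2$ images of polynomial maps of degree at most $4$ in $P=2(s+N)$ real variables. In the tubal format, we use the t-product of real factors of sizes $d_1\times r\times d_3$ and $r\times d_2\times d_3$.

Take $M\ge2$ unit tensors in this set at mutual distance at least $\epsilon\in(0,2]$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $k=P+\lceil2\pi\epsilon^{-1}\log M\rceil$ hyperplanes assign distinct strict sign vectors to all $M$ tensors. By Warren's theorem~\cite{warren}, $k\ge P$ polynomials of degree at most $4$ in $P$ variables realize at most $(16ek/P)^P$ strict sign vectors. Using $\log(1+x)\le x$, we obtain
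\[
\log M\le2s\log\frac{eD}s+P\log\frac{16ek}P\le2s\log\frac{eD}s+P\log\frac C\epsilon+\frac12\log M .
\]
Dudley's integral inequality~\cite[Theorem~8.1.3]{vershynin} now gives $\E\mathsf w(\calG)\le C\sigma\sqrt\Lambda$. Gaussian concentration gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Again take $\sigma_a=1$. By Appendix~\ref{app:stationary} and Lemma~\ref{lem:apriori}, $\calX_t-\calX_t^\star=\calG_t+\mathcal R_t$, where $\limsup_t\E\|\mathcal R_t\|_F^2\le C\omega^2$ and
\[
\calG_t=\sum_j\mE_j\circ\vw_j,\qquad\vw_j=h\sum_{l\in W_j}\mG(t,l)\va_j .
\]
The Cauchy--Schwarz inequality and \eqref{chi} give
\[
\vw_j\vw_j^\top\preceq\frac Cn\,h\sum_{l\in W_j}e^{\beta(t-l)}\mG(t,l)\va_j\va_j^\top\mG(t,l)^\top,\qquad\text{so}\qquad\sum_j\vw_j\vw_j^\top\preceq\frac Cn\mQ_t .
\]
Given the inputs, $\calG_t$ is therefore Gaussian with covariance at most $(C\sigma_e^2\|\mQ_t\|/n)\mI$. Lemmas~\ref{lem:stab} and~\ref{lem:width} give $\E\mathsf w(\calG_t)^2\le C\Lambda\sigma_e^2/n$.

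Let $\calH=\widehat\calX_t-\calX_t^\star$. Since $\widehat\calX_t$ is a nearest point, $\|\calH\|_F^2\le2\ip{\calH}{\calG_t+\mathcal R_t}$. Thus $\|\calH\|_F\le2\mathsf w(\calG_t)+2\|\mathcal R_t\|_F$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Let $\calH=\widehat\calX-\calX^\star$, and let $\calG=\sum_j\mE_j\circ\va_j$, summed over the window. Comparing the two losses gives
\[
(1-\delta)d_4\sigma_a^2\|\calH\|_F^2\le2\ip{\calG}{\calH}\le2\mathsf w(\calG)\|\calH\|_F .
\]
The covariance of $\calG$ is at most $(1+\delta)d_4\sigma_a^2\sigma_e^2\mI$, so Lemma~\ref{lem:width} completes the proof.
\end{proof}

\end{document}
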